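\documentclass[11pt,reqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\G}{\gamma}
\newcommand{\T}{\theta}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\hT}{\hat\theta_n}
\newcommand{\pa}{\partial_\theta}
\newcommand{\paa}{\partial^2_{\theta\theta'}}
\newcommand{\bX}{\mathbf{X}_n}

\title{A short proof of the Bernstein--von Mises theorem for robust posteriors in conditionally heteroscedastic time series models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Song showed that the density power divergence posterior of a conditionally heteroscedastic time series is asymptotically normal, almost surely and in total variation. We give a short proof of their theorem that starts from the ergodic theorem for real-valued sequences. The proof divides the drop of the objective function from its maximum by the limiting quadratic form, and computes the limit of this ratio along an arbitrary convergent sequence of parameters. That one computation yields both the Gaussian limit and a Gaussian bound on the whole parameter space. It also covers the posterior mean and all higher moments. Our hypotheses are those of the revised version of their paper. Two of these are used, but not listed, in the first version, and we show by examples that neither can be omitted.
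\end{abstract}

\section{Introduction}

A few aberrant observations can move an ordinary posterior far from the parameter that describes the rest of the data. One remedy is to replace the log-likelihood by an empirical version of the density power divergence (DPD) of \citet{basu}. \citet{ghosh} did this for independent observations, and \citet{LSa} did it for conditionally heteroscedastic time series. The main result of the latter paper, its Theorem~3, is a Bernstein--von Mises theorem: after centering at the minimum DPD estimator (MDPDE) and scaling by $\sqrt n$, the posterior converges to a normal law. Their Theorem~4 adds that the posterior mean is asymptotically equivalent to the MDPDE.

Such results are usually proved by combining a quadratic approximation near the true parameter with a separation estimate away from it (see, for example, \citet{bickel} and \citet{CH}). The shortest general argument known to us is that of \citet[Theorem~4]{miller}, which takes consistency, separation and a cubic bound on the Taylor remainder as hypotheses. In the revision of their paper, \citet[Remark~5]{LSb} explain that their proof has the same two parts, with locally uniform convergence of the Hessian replacing the cubic bound. For time series, this route needs a uniform law of large numbers, a consistency theorem, a separation lemma and a Hessian estimate. One then chooses a radius on which the local bounds hold and estimates the integral over two regions.

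In this study, we work instead with a single ratio. If $L_n$ is the average objective function, $\hT$ its maximizer and $-\J$ its limiting Hessian, put
\[
R_n(\T)=\frac{L_n(\hT)-L_n(\T)}{\frac12(\T-\hT)'\J(\T-\hT)}.
\]
In the variable $u=\sqrt n(\T-\hT)$, the posterior is exactly proportional to the prior times $\exp\{-\frac12R_n(\T)\,u'\J u\}$. Along every convergent sequence of parameters, $R_n$ has a positive limit, and the limit is $1$ if the sequence tends to the true parameter. The value $1$ identifies the normal law. Positivity and compactness bound $R_n$ away from zero, which permits dominated convergence.

The gain is threefold. First, only limits along sequences are needed, and these follow directly from Birkhoff's theorem. No uniform law of large numbers, separation lemma or third derivative is used. Second, the objective function is controlled by one bound on the entire parameter space. For a bounded prior the integral is not split at all, and an unbounded prior costs one more inequality. Third, polynomial weights pass through the argument unchanged, so the posterior mean needs no second proof.

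The ingredients are classical. Taking suprema over small balls is the device of \citet{wald}. For one fixed function, obtaining a global quadratic bound by compactness is a familiar step in Laplace's method. Bounds of this type are imposed as hypotheses by \citet[Assumption~3.3]{helin} on the log-posterior and by \citet[condition S2]{yoshida} on the limiting objective function. Total variation with polynomial weights is used by \citet{CH}. Our contribution is the observation that the limits of $R_n$ supply both the local approximation and the global bound for the random objective function, around its own maximizer.

Section~\ref{sec:main} states the results and discusses their hypotheses, and Section~\ref{sec:concl} contains closing comments. All proofs are in the Appendix.

\section{Main results}\label{sec:main}

Let $\bX=(X_1,\dots,X_n)$ be observed from a strictly stationary and ergodic solution of
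\[
X_t=\sigma_t(\T_0)\,\epsilon_t,\qquad \T_0\in\Theta\subset\R^d .
\]
The innovations $\epsilon_t$ are i.i.d.\ with mean zero, variance one and density $f_\epsilon$, and $\sigma_t(\T)>0$ is measurable with respect to $\mathcal F_{t-1}=\sigma(X_s\mid s<t)$. Because $\sigma_t(\T)$ may involve the unobserved past, inference uses a proxy $\tilde\sigma_t(\T)$ computed from chosen initial values.

\subsection{The density power divergence based posterior}

Fix $\G\ge0$. For $\sigma>0$, let $f_\sigma(x)=\sigma^{-1}f_\epsilon(x/\sigma)$ and
\[
\ell(\sigma,x)=
\begin{cases}
\displaystyle\frac1\G f_\sigma^\G(x)-\frac1{1+\G}\int f_\sigma^{1+\G}(y)\,dy, & \G>0,\\[8pt]
\log f_\sigma(x), & \G=0.
\end{cases}
\]
Suppressing $\G$ in the notation, set
\[
q_t(\T)=\ell(\sigma_t(\T),X_t),\quad
\tilde q_t(\T)=\ell(\tilde\sigma_t(\T),X_t),\quad
L_n(\T)=\frac1n\sum_{t=1}^n\tilde q_t(\T),\quad
L(\T)=\E q_0(\T).
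\]
The MDPDE $\hT$ is a measurable maximizer of $L_n$ over $\Theta$. For a prior density $\pi$ on $\Theta$, the DPD-based posterior and its mean, called the EDPE, are
\[
\pi_\G(\T\mid\bX)\propto e^{nL_n(\T)}\pi(\T),\qquad
\hT^{EDPE}=\int_\Theta\T\,\pi_\G(\T\mid\bX)\,d\T .
\]
We write $p_n$ for the posterior density of $u=\sqrt n(\T-\hT)$.

\subsection{Asymptotic properties}

Conditions {\bf A1}--{\bf A7} below are numbered as in \citet{LSa}, and {\bf A0} collects the standing requirements on the parameter. The symbol $\|\cdot\|$ stands for the $l_1$ norm, and $N\subset\Theta$ is a sufficiently small closed ball centered at $\T_0$.

\begin{enumerate}
\item[\bf A0.] $\Theta$ is compact, $\T_0$ is an interior point, and $L(\T)<L(\T_0)$ for $\T\ne\T_0$.
\item[\bf A1.] The functions $q_t(\cdot)$ are continuous on $\Theta$ and form a strictly stationary ergodic sequence.
\item[\bf A2.] $\E\sup_\Theta|q_0|<\infty$, and $n^{-1}\sum_{t=1}^n\sup_\Theta|q_t-\tilde q_t|\to0$ a.s.
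\item[\bf A3.] The vectors $\pa q_t(\T_0)$ are martingale differences with respect to $\{\mathcal F_t\}$.
\item[\bf A4.] $n^{-1/2}\sum_{t=1}^n\|\pa q_t(\T_0)-\pa\tilde q_t(\T_0)\|\to0$ a.s.
\item[\bf A5.] $q_t$ and $\tilde q_t$ are twice differentiable on $N$, and $n^{-1}\sum_{t=1}^n\sup_N\|\paa q_t-\paa\tilde q_t\|\to0$ a.s.
\item[\bf A6.] $q_t$ is twice continuously differentiable on $N$, and $\E\sup_N\|\paa q_0\|<\infty$.
\item[\bf A7.] $\J=-\E\,\paa q_0(\T_0)$ and $\I=\E[\pa q_0(\T_0)\,\pa q_0(\T_0)']$ are finite, and $\J$ is positive definite.
\end{enumerate}

\begin{theorem}\label{thm}
Assume {\bf A0}--{\bf A2} and {\bf A5}--{\bf A7}. If the prior density $\pi$ is continuous at $\T_0$ and $\pi(\T_0)>0$, then, with probability one, for every $k\ge0$,
\[
\int_{\R^d}(1+\|u\|)^k\,\big|p_n(u)-\varphi(u)\big|\,du\ \longrightarrow\ 0,
\]
where $\varphi$ is the density of $N_d(0,\J^{-1})$.
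\end{theorem}

The case $k=0$ is Theorem~3 of \citet{LSb}, with the same hypotheses, which are numbered A1--A4 and A7--A9 there. The prior need not be bounded. The case $k=1$ gives the conclusions of Theorem~4 of \citet{LSa}.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm}, $\sqrt n(\hT^{EDPE}-\hT)\to0$ a.s. If {\bf A3} and {\bf A4} hold as well, then
\[
\sqrt n(\hT^{EDPE}-\T_0)\ \stackrel{d}{\longrightarrow}\ N_d(0,\J^{-1}\I\J^{-1}).
\]
\end{corollary}

\subsection{The role of the second-order conditions}

Theorem~3 of the first version, \citet{LSa}, lists only {\bf A1}, {\bf A2} and {\bf A7}. Its proof also uses {\bf A0}, together with a Hessian limit derived from {\bf A5} and {\bf A6}, and the revision adds these conditions to the statement. The next result shows that the shorter list does not suffice, even when {\bf A0} is granted and the model is smooth in $\T$.

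\begin{prop}\label{prop}
For every $\G>0$, Theorem~\ref{thm} becomes false, already for $k=0$ and a uniform prior, if either {\bf A5} or {\bf A6} is removed from its hypotheses.
\end{prop}

\begin{remark}
The application to GARCH$(p,q)$ models is unaffected, since {\bf A5} and {\bf A6} are among the conditions checked in Subsection~2.3 of \citet{LSa}.
\end{remark}

\section{Conclusion}\label{sec:concl}

The Bernstein--von Mises theorem for the DPD-based posterior, with convergence of all moments, reduces to finding the limits of one ratio along convergent sequences. The dependence in the data and the initial values enter only through Lemma~\ref{lem1} below, and the form of the divergence is never used. The proof therefore applies to any generalized posterior that satisfies {\bf A0} and the conclusion of that lemma with a positive definite $\J$. Being a compactness argument, it gives no rate of convergence.

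\section{Appendix}

The proof of Theorem~\ref{thm} consists of two lemmas and an integration. Its hypotheses are in force in both lemmas.

\begin{lemma}\label{lem1}
With probability one, every convergent sequence $\T_n\to\T$ in $\Theta$ satisfies
\[
L_n(\T_n)\to L(\T),\qquad\text{and also}\qquad \paa L_n(\T_n)\to-\J\quad\text{if }\T=\T_0 .
\]
\end{lemma}

\begin{proof}
Let $h_t$ be either $q_t$ on $K=\Theta$ or an entry of $\paa q_t$ on $K=N$. Apply Birkhoff's ergodic theorem to $\sup_{B\cap K}h_t$ for each of the countably many open balls $B$ with rational center and radius that meet $K$. Outside one null set, whenever $\T_n\to\T$ in $K$ and $\T\in B$,
\[
\limsup_{n\to\infty}\frac1n\sum_{t=1}^nh_t(\T_n)\le\E\sup_{B\cap K}h_0 .
\]
As $B$ shrinks to $\T$, the right side tends to $\E h_0(\T)$ by continuity and dominated convergence. The same holds for $-h_t$, so the averages converge to $\E h_0(\T)$. By {\bf A2} and {\bf A5}, replacing $q_t$ with $\tilde q_t$ does not change the limits.
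\end{proof}

Fix an outcome for which the conclusion of Lemma~\ref{lem1} holds. The rest of the proof is deterministic. Note that a limit statement valid for all convergent sequences is also valid along subsequences, because the missing terms can be set equal to the limit point. Let $\kappa(v)=\frac12v'\J v$, and define $R_n:\Theta\to[0,\infty)$ by
\[
R_n(\T)=\frac{L_n(\hT)-L_n(\T)}{\kappa(\T-\hT)}\quad(\T\ne\hT),\qquad R_n(\hT)=1 .
\]

\begin{lemma}\label{lem2}
We have $\hT\to\T_0$, and every convergent sequence $\T_n\to\T$ in $\Theta$ satisfies
\begin{equation}\label{ratio}
R_n(\T_n)\ \longrightarrow\
\begin{cases}
1, & \T=\T_0,\\
\{L(\T_0)-L(\T)\}/\kappa(\T-\T_0), & \T\ne\T_0 .
\end{cases}
\end{equation}
Consequently, there is $c>0$ such that $R_n\ge c$ on $\Theta$ for all large $n$.
\end{lemma}

\begin{proof}
Since $L_n(\hT)\ge L_n(\T_0)$, Lemma~\ref{lem1} gives $L(\T)\ge L(\T_0)$ at every limit point $\T$ of $\hT$. Hence $\hT\to\T_0$ by {\bf A0}, and the second case of \eqref{ratio} is immediate from Lemma~\ref{lem1}.

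In the first case, $\T_n$ and $\hT$ are eventually interior to $N$, and then $\pa L_n(\hT)=0$. If $v_n=\T_n-\hT\ne0$, Taylor's formula gives
\[
R_n(\T_n)=-\frac{v_n'\,\paa L_n(\bar\T_n)\,v_n}{v_n'\J v_n}
\]
for some $\bar\T_n$ between $\T_n$ and $\hT$. This tends to $1$ by Lemma~\ref{lem1}, because $\bar\T_n\to\T_0$ and $\J$ is positive definite.

If no $c$ existed, there would be indices $n_j\uparrow\infty$ and points with $R_{n_j}(\T_{n_j})\to0$. By compactness, we could take these points convergent. But every limit in \eqref{ratio} is positive.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm}}\\
Write $w(u)=(1+\|u\|)^k$ and $\T_{n,u}=\hT+u/\sqrt n$. By the definition of $R_n$, we have $p_n=g_n/\int g_n$, where
\[
g_n(u)=\pi(\T_{n,u})\,e^{-R_n(\T_{n,u})\kappa(u)}
\]
if $\T_{n,u}\in\Theta$, and $g_n(u)=0$ otherwise. For fixed $u$, the points $\T_{n,u}$ tend to the interior point $\T_0$. Lemma~\ref{lem2} therefore gives $g_n\to g:=\pi(\T_0)e^{-\kappa}$ pointwise. If $\pi$ is bounded, it also gives $g_n\le(\sup\pi)\,e^{-c\kappa}$ for all large $n$, and dominated convergence yields
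\begin{equation}\label{L1}
\int_{\R^d}w\,|g_n-g|\,du\ \longrightarrow\ 0 .
\end{equation}

For general $\pi$, apply this argument to $\min\{\pi,2\pi(\T_0)\}$. The part of $\pi$ that was cut off has integral at most $1$ and vanishes near $\T_0$. So, for some $\delta>0$ and all large $n$, it adds to the integral in \eqref{L1} at most
\[
n^{d/2}\sup_{\|u\|\ge\delta\sqrt n}w(u)\,e^{-c\kappa(u)}\ \longrightarrow\ 0 .
\]

Finally, \eqref{L1} implies $Z_n:=\int g_n\to Z:=\int g>0$. Since $\varphi=g/Z$,
\[
\int w\,|p_n-\varphi|\le\frac1{Z_n}\int w\,|g_n-g|+\Big|\frac1{Z_n}-\frac1Z\Big|\int w\,g\ \longrightarrow\ 0 .
\tag*{$\Box$}
\]

\medskip
\noindent{\bf Proof of Corollary \ref{cor}}\\
Theorem~\ref{thm} with $k=1$ gives
\[
\sqrt n(\hT^{EDPE}-\hT)=\int u\,p_n(u)\,du\ \longrightarrow\ \int u\,\varphi(u)\,du=0\quad a.s.
\]
The limit law of $\hT$ follows by the usual linearization. For large $n$, the mean value theorem applied to each coordinate gives $0=\pa L_n(\T_0)+H_n(\hT-\T_0)$. Each row of $H_n$ is the corresponding row of $\paa L_n$ at a point between $\T_0$ and $\hT$, so $H_n\to-\J$ a.s.\ by Lemma~\ref{lem1}.

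For stationary ergodic martingale differences $\xi_t$ with finite covariance matrix $\Sigma$, the sums $n^{-1/2}\sum_{t=1}^n\xi_t$ converge in law to $N_d(0,\Sigma)$, by \citet{billingsley} and the Cram\'er--Wold device. Thus {\bf A3}, {\bf A4} and {\bf A7} give $\sqrt n\,\pa L_n(\T_0)\stackrel{d}{\to}N_d(0,\I)$, and Slutsky's theorem finishes the proof.
\hfill$\Box$

\bigskip
The remaining argument concerns only the need for the hypotheses. Nothing above depends on it.

\bigskip
\noindent{\bf Proof of Proposition \ref{prop}}\\
Take $\Theta=[-1,1]$, $\T_0=0$, a uniform prior, and innovations with the standard normal density $\phi$. Write $s_t(\T)=\log\tilde\sigma_t(\T)$, and consider two models.
\begin{enumerate}
\item[(a)] Let $\log\sigma_t(\T)=\T+\tanh(\T^3/X_{t-1}^6)$. The proxy replaces the unobserved $X_0$ by $1$.
\item[(b)] Let $\log\sigma_t(\T)=\T^7+(1-\T^6)\log\sigma_{t-1}(\T)$, with stationary solution $\log\sigma_t(\T)=\T$. The proxy starts from $s_0(\T)=2\T$, so that $s_t(\T)=\T+\T(1-\T^6)^t$.
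\end{enumerate}
In both, $X_t=\epsilon_t$, and $|\log\sigma_t(\T)|$ and $|s_t(\T)|$ lie between $|\T|$ and $2$. Below, $\asymp$ means that the ratio of the two sides lies between positive constants.

\smallskip
\emph{The hypotheses.}
Put $m(s,x)=\ell(e^s,x)$ and $M(s)=\E\,m(s,X_0)$. The function $m$ and each of its derivatives in $s$ are bounded on $[-2,2]\times\R$. Young's inequality gives $M(s)<M(0)$ for $s\ne0$, and differentiation gives $\partial_s^2M(0)=-\int(x^2-1)^2\phi^{1+\G}(x)\,dx<0$. Hence $M(0)-M(s)\asymp s^2$ on $[-2,2]$.

Since $\log\sigma_t(\T)=\T+O(|\T|^3)$ a.s.\ as $\T\to0$, both models satisfy {\bf A0}, {\bf A1}, {\bf A7} with $\J=-\partial_s^2M(0)$, and the first part of {\bf A2}. In (a), the smooth functions $q_t$ and $\tilde q_t$ differ only for $t=1$, so {\bf A2} and {\bf A5} hold. In (b), $\sup_\Theta|s_t(\T)-\T|\to0$ and $q_t(\T)=m(\T,X_t)$, so {\bf A2} and {\bf A6} hold.

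\smallskip
\emph{A common estimate.}
In both models, $\E|\pa s_t(\T)|^2\le C|\T|^{-3/2}$ for all $t$ and $\T\ne0$. In (b) this holds because $|\pa s_t|\le8$. In (a), the substitution $x=|\T|^{1/2}y$ gives
\[
\E\big|\pa\tanh(\T^3/X_0^6)\big|^2\le9|\T|^{-3/2}\int y^{-12}\cosh^{-4}(y^{-6})\,dy ,
\]
where the integral is finite, and $\pa s_1$ is bounded. The variables $\pa\tilde q_t(\T)$ are $1$-dependent, so $D_n=n(L_n-\E L_n)$ satisfies
\[
\E\sup_\Theta|D_n-D_n(0)|\le\int_{-1}^1\Big\{\mathrm{Var}\sum_{t=1}^n\pa\tilde q_t(\T)\Big\}^{1/2}d\T
\le C'\sqrt n\int_{-1}^1|\T|^{-3/4}d\T .
\]
Therefore, uniformly in $\T$,
\begin{equation}\label{drift}
n\{L_n(\T)-L_n(0)\}=-V_n(\T)+O_P(\sqrt n),\qquad V_n(\T)\asymp\sum_{t=1}^n\E s_t^2(\T).
\end{equation}

\smallskip
\emph{Failure in model (a).}
The same substitution gives
\[
\E\tanh^2(\T^3/X_0^6)=|\T|^{1/2}\int\tanh^2(y^{-6})\,\phi(|\T|^{1/2}y)\,dy\asymp|\T|^{1/2},
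\]
so $V_n(\T)\asymp n|\T|^{1/2}$ for $n\ge2$. Bound the normalizing constant of the posterior from below by integrating over $|\T|\le1/n$. By \eqref{drift}, the posterior probability of $|\T|>n^{-2/3}$ is then at most $n\exp\{-c_1n^{2/3}+O_P(\sqrt n)\}=o_P(1)$, for some $c_1>0$. Thus $p_n$ gives mass $1-o_P(1)$ to an interval of length $2n^{-1/6}$, and $\int|p_n-\varphi|\to2$ in probability. So {\bf A6} cannot be removed.

\smallskip
\emph{Failure in model (b).}
Here $V_n(\T)\asymp n\T^2$, and \eqref{drift} gives $\hT=O_P(n^{-1/4})=o_P(n^{-2/9})$. Uniformly for $t\le n$ and $|\T|\le n^{-2/9}$,
\[
s_t\to0,\qquad \pa s_t=2+O(n\T^6)\to2,\qquad \partial_\T^2s_t=O(n|\T|^5+n^2|\T|^{11})\to0 .
\]
By the chain rule and the law of large numbers, uniformly on this interval,
\[
\partial_\T^2L_n(\T)=\frac4n\sum_{t=1}^n\partial_s^2m(0,X_t)+o(1)\ \longrightarrow\ -4\J\quad a.s.
\]
Taylor's formula now gives $p_n(u)/p_n(0)=\exp\{-2\J u^2+o_P(1)\}$ uniformly on $[0,2]$. Hence $\int_1^2p_n/\int_0^1p_n$ converges in probability to the corresponding ratio for $N(0,(4\J)^{-1})$, which is strictly smaller than the ratio for $\varphi$. So {\bf A5} cannot be removed.
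\hfill$\Box$

\end{document}
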